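# The Round Complexity of Uncoded Federated Learning over Fading Channels

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the simplest wireless implementation of federated learning (FL), each client normalizes its gradient and sends it uncoded over its own fading channel. We ask how fast the best possible server can learn from this uplink, and we answer for high-dimensional Gaussian least squares. For every number $n\ge2$ of clients, the optimal number of rounds needed to reduce the error by a factor $e$ is asymptotic to $(1-1/n)\sqrt\kappa\,\ln^2\kappa/(16\pi^2\bar\gamma)$. Here $\kappa\to\infty$ is the condition number and $\bar\gamma$ is the harmonic mean of the clients' average signal-to-noise ratios (SNRs). The converse covers nonlinear servers that know all future fades and send a different model to each client. The matching server broadcasts one model, needs only receiver-side channel state information (CSIR), and uses momentum with long memory. Every time-invariant linear server with a fixed number of momentum buffers is slower by a power of $\kappa$.**

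## I. INTRODUCTION

Mu, Shen and Eldar [1] study federated averaging (FedAvg) [2] over orthogonal fading channels. Each client scales its update to meet a power constraint and transmits it without coding or channel knowledge. They minimize a convergence bound over the aggregation weights, obtaining weights proportional to $\mathsf{SNR}/(1+\mathsf{SNR})$ and an $\mathcal O(1/t)$ rate. A server can do much more than choose weights, however. It can store what it receives, repeat a query, or query far from its best estimate. What is the best it can achieve if the uplink is left as it is?

Because of the normalization, the channel noise shrinks with the gradients, so linear convergence is possible when the clients share a minimizer. But the noise is proportional to the *local* gradients. In an ill-conditioned problem these nearly cancel, and the noise can be far larger than the global gradient. It is therefore unclear whether acceleration survives.

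Known limits of analog transmission [3], [4] concern errors that decay polynomially. For linear convergence, noise proportional to the global gradient permits $\mathcal O(\sqrt\kappa)$ rounds per constant-factor reduction of the error, while noise whose variance is proportional to the loss permits $\mathcal O(\kappa)$ [5]. The $\sqrt\kappa$ rate is also available under compression, if clients know and compensate their past errors [6], [7]. Our clients never see the channel noise. The lower bounds of [8] have order $\sqrt\kappa$ and concern worst-case compressors and zero-respecting algorithms, and those of [9] concern adversarial relative errors. For random regression with ideal links, optimal first-order methods are known [10], [11]. In our model they need about $\sqrt\kappa/4$ rounds per factor $e$.

We show that for the uplink of [1] the answer is

$$\Big(1-\frac1n\Big)\frac{\sqrt\kappa\,\ln^2\kappa}{16\pi^2\,\bar\gamma}\,(1+o(1)). \tag{1}$$

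To our knowledge, neither an upper bound of order $\kappa^{1/2+o(1)}$ nor a lower bound above order $\sqrt\kappa$ was known for this uplink. The logarithms arise because an accelerating server must estimate all partial sums of a sequence from noisy linear measurements.

Several tools come from other work. We expose Gaussian matrices along adaptive queries, in the spirit of [12]. The singular-value bound for partial sums, with its constant $1/\pi$, is familiar from private continual counting [13], and a related squared logarithm appears in private learning [14]. Our spectral shaping resembles classical pre-emphasis [15]. Renewal equations for noisy momentum methods appear in [16], and [17] designs infinite-memory methods through complex contours. The finite-memory obstruction is akin to the difficulty of approximating $|x|$ by rational functions [18].

Section II gives the model. Section III proves (1). Section IV treats FedAvg and its momentum variants, and Section V concludes.

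## II. SYSTEM MODEL

### A. Distributed Least Squares

Fix $n\ge2$. The target is $x^*\sim\mathcal N(0,I_d/d)$. Client $i$ holds a matrix $X_i\in\mathbb R^{m\times d}$ and the labels $X_ix^*$. All matrix entries are standard Gaussian, independent of each other and of $x^*$. The local loss is

$$F_i(x)=\tfrac12(x-x^*)^\top A_i(x-x^*),\qquad A_i=X_i^\top X_i/m,$$

and the global Hessian is $A=\frac1n\sum_iA_i$. We let $d\to\infty$ with $nm/d\to\alpha\in(1,3/2]$, and write

$$\varepsilon=\alpha-1,\qquad \delta=\alpha/n<1,\qquad q=\alpha^{-1/2}.$$

The extreme eigenvalues of $A$ converge to $\mu=(1-q)^2$ and $L=(1+q)^2$. Its spectral distribution converges to the Marchenko–Pastur law $\nu$, with density $\sqrt{(L-\lambda)(\lambda-\mu)}/(2\pi q^2\lambda)$ on $[\mu,L]$ [19]. The condition number $\kappa=L/\mu$ satisfies $\sqrt\kappa\sim4/\varepsilon$ as $\varepsilon\to0$.

### B. Learning Pipeline

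Round $t$ has four steps.

**(1) Download.** The server sends a query $x_{i,t}$ to client $i$ without error.

**(2) Local computation.** The client computes $g_{i,t}=\nabla F_i(x_{i,t})$. This is the one-step pipeline of [1], with the whole local dataset as the batch.

**(3) Upload.** The client transmits $s_{i,t}=g_{i,t}/\|g_{i,t}\|$. As in [1], the server is given the normalizing scalar.

**(4) Aggregation.** The server forms an estimate $\hat x_t$.

Queries and estimates may be arbitrary measurable functions of the server's *view*, meaning its random seed and everything it has received.

### C. Fading Channels

The server receives

$$y_{i,t}=\sqrt{\gamma_{i,t}}\,s_{i,t}+z_{i,t},\qquad z_{i,t}\sim\mathcal N(0,I_d/d), \tag{2}$$

with independent noises. It knows $\gamma_{i,t}$, the SNR per channel use. The vectors $(\gamma_{1,t},\dots,\gamma_{n,t})$ are IID over $t$ and independent of everything else. Their means $\bar\gamma_i$ are positive and finite, and we define $1/\bar\gamma=\frac1n\sum_i1/\bar\gamma_i$.

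We condition on the fading throughout. For a server, understood as a family indexed by $d$, define

$$\mathcal E_T=\liminf_{d\to\infty}\mathbb E\|\hat x_T-x^*\|^2,\qquad e^{-1/\mathcal R}=\limsup_{T\to\infty}\mathcal E_T^{1/T},$$

with $\mathcal R=\infty$ if the last quantity is at least one. Thus $\mathcal R$ is the number of rounds per factor $e$ in the error.

## III. OPTIMAL SERVERS FOR THE UNCODED UPLINK

We first prove a per-round inequality for an arbitrary server and sum it to obtain a converse. We then analyze linear servers and choose one that meets the converse. The symbols $o_P$ and $O_P$ refer to $d\to\infty$ with $T$ and the SNRs fixed.

List the server's vectors $a_1,a_2,\dots$ in chronological order, as follows. Every channel output is appended to the list. For every query we append a *probe*: a unit vector, determined by the view and orthogonal to the current list, such that the query lies in the enlarged span. The estimate $\hat x_T$ counts as a query of round $T+1$.

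Let $\mathcal U_t$ be the span of the list just after the queries of round $t$. Put $\mathcal V_t=\mathcal U_t+\mathbb Rx^*$ and $\mathcal V=\mathcal V_{T+1}$. Let $\varphi_t\in\mathcal V_t$ satisfy $\varphi_t\perp\mathcal U_t$ and $\langle\varphi_t,x^*\rangle=1$. Then

$$J_t\triangleq\|\varphi_t\|^2=\operatorname{dist}(x^*,\mathcal U_t)^{-2},\qquad\langle\varphi_k,\varphi_t\rangle=J_k\quad(k\le t). \tag{3}$$

In particular, $\|\hat x_T-x^*\|^2\ge1/J_{T+1}$.

**Proposition 1** *For every server, $J_1=1+o_P(1)$ and $J_{T+1}=O_P(1)$. There are linear maps $W_i:\mathcal V\to\mathbb R^d$ and vectors $c_{i,t}\in\mathcal V_t$ such that*

$$W_i^\top W_i=I+o_P(1),\qquad s_{i,t}=(\sqrt\delta I+W_i)c_{i,t}+o_P(1). \tag{4}$$

*With $P_i=\sum_{t\le T}\gamma_{i,t}c_{i,t}c_{i,t}^\top$, every $t\le T$ satisfies*

$$J_{t+1}-J_t+\delta\sum_i\varphi_t^\top(I+P_i)^{-1}\varphi_t\le1+\varepsilon J_t+o_P(1), \tag{5}$$

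$$\|(\sqrt\delta I+W_i^\top)\varphi_t\|^2\le2(1+\varepsilon J_t)+o_P(1). \tag{6}$$

Without the sum, (5) is the ideal-link bound $J_{t+1}\le1+\alpha J_t$ of [10]. The sum is the cost of the channel. Each term is the error in estimating the linear functional $\varphi_t$ of a standard Gaussian vector from noisy measurements along the $c_{i,k}$.

*Proof.* **Step 1: exposing the data.** Let $v_0,v_1,\dots$ be the Gram–Schmidt basis of $x^*,a_1,a_2,\dots$. Let $b_{i,0},b_{i,1},\dots$ be that of $X_iv_0,X_iv_1,\dots$. Since $b_{i,l}\perp X_iv_j$ for $j<l$,

$$X_i^\top b_{i,l}=\chi_{i,l}v_l+\sqrt d\,w_{i,l},\qquad w_{i,l}\perp v_0,\dots,v_l. \tag{7}$$

Expose $x^*$ and the seed. Then expose $X_iv_l$ and $X_i^\top b_{i,l}$, for all $i$, as soon as $v_l$ is defined. The exposed vectors determine every gradient requested so far, so the next listed vector depends only on them and on channel noise.

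By Gaussian conditioning, the block of $X_i$ orthogonal to the exposed left and right vectors remains standard Gaussian. Hence $\chi_{i,l}^2$ is chi-squared with $m-l$ degrees of freedom. Also, $w_{i,l}$ is conditionally centered Gaussian, with covariance $1/d$ times the projection orthogonal to $v_0,\dots,v_l$. Define $W_iv_l=w_{i,l}$.

**Step 2: orthogonality.** Call $x^*$, the $w_{i,l}$, the $z_{i,t}$ and the probes *primitive*. We claim that their Gram matrix is $I+o_P(1)$. Each $w_{i,l}$ and $z_{i,t}$ is a fresh Gaussian vector, so it has norm $1+o_P(1)$ and is asymptotically orthogonal to earlier primitives. It remains to treat a new probe.

The conditional law of $(x^*,X_1,\dots,X_n)$ given the view is invariant under

$$(x^*,X_i)\mapsto(Ox^*,X_iO^\top)$$

for every orthogonal $O$ that fixes the listed vectors. This holds initially, and it is preserved at each stage:

- A query only restricts the group.
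- A gradient norm is an invariant function, so conditioning on it preserves invariance.
- The likelihood of $y_{i,t}$ is invariant under the subgroup that also fixes $y_{i,t}$.

With the view held fixed, this transformation maps each earlier primitive $b$ to $Ob$. Thus the component of $b$ orthogonal to the list has a uniformly distributed direction. A new probe is determined by the view and is orthogonal to the list, so its inner product with $b$ is $O_P(d^{-1/2})$. This proves the claim.

The generators $x^*,a_1,a_2,\dots$ have norms $O_P(1)$. By induction, each is at distance at least $1-o_P(1)$ from the span of its predecessors. For an output this follows from its fresh noise. For a probe it follows from the claim and the induction hypothesis. Hence their Gram matrix has an inverse of norm $O_P(1)$. The assertions about $J_1$ and $J_{T+1}$ follow, as does this fact:

(∗) If a vector has inner product $o_P(1)$ with each generator of $\mathcal V_k$, then its projection on $\mathcal V_k$ is $o_P(1)$.

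Since $x_{i,t}-x^*\in\mathcal V_t$, we can write $s_{i,t}=d^{-1/2}\sum_l\langle c_{i,t},v_l\rangle X_i^\top b_{i,l}$ with $c_{i,t}\in\mathcal V_t$. By (7),

$$1=\|s_{i,t}\|\ge(1-\sqrt\delta-o_P(1))\|c_{i,t}\|.$$

So $c_{i,t}=O_P(1)$, and (4) follows from (7).

**Step 3: a vector that the server has not seen.** Fix $t$ and put

$$P_{i,t}=\sum_{k\le t}\gamma_{i,k}c_{i,k}c_{i,k}^\top,\qquad p_i=(I+P_{i,t})^{-1}\varphi_t\in\mathcal V_t,$$

$$\psi=x^*+\sqrt\delta\sum_i\Big[W_i(p_i-\varphi_t)-\sum_{k\le t}\sqrt{\gamma_{i,k}}\,\langle c_{i,k},p_i\rangle z_{i,k}\Big].$$

All equalities in this step hold up to $o_P(1)$. By Step 2, $\langle\psi,x^*\rangle=1$ and $\psi$ is orthogonal to every probe.

We show by induction on $k\le t$ that $\psi$ is orthogonal to the outputs of round $k$. By the induction hypothesis and (∗), $\psi-\varphi_t$ is orthogonal to $\mathcal V_k$, which contains $c_{i,k}$. Then (2) and (4) give

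$$\langle\psi,y_{i,k}\rangle=\sqrt{\delta\gamma_{i,k}}\,\big\langle\varphi_t+(p_i-\varphi_t)-p_i,\ c_{i,k}\big\rangle=0.$$

Using (∗) again, the projections of $\psi$ on $\mathcal V_t$ and $\mathcal V_{t+1}$ are $\varphi_t$ and $\varphi_{t+1}$. Moreover,

$$\|\psi\|^2=1+\delta\sum_i\big(\|p_i-\varphi_t\|^2+p_i^\top P_{i,t}p_i\big)=1+\alpha J_t-\delta\sum_i\langle\varphi_t,p_i\rangle.$$

Now (5) follows from $J_{t+1}\le\|\psi\|^2+o_P(1)$ and $P_{i,t}\preceq P_i$.

Subtracting $J_t$ gives $\|\psi-\varphi_t\|^2+\delta\sum_i\langle\varphi_t,p_i\rangle=1+\varepsilon J_t$. Also $W_i^\top\psi=\sqrt\delta(p_i-\varphi_t)$, so

$$(\sqrt\delta I+W_i^\top)\varphi_t=\sqrt\delta\,p_i-W_i^\top(\psi-\varphi_t).$$

Since $\|p_i\|^2\le\langle\varphi_t,p_i\rangle$, this proves (6). ∎

**Proposition 2** *There is $\ell=\ell(n,\varepsilon)$, with $\ell\sim\pi^{-1}\sqrt{1-1/n}\,\ln(1/\varepsilon)$ as $\varepsilon\to0$, such that for small $\varepsilon$ every server satisfies*

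$$\mathcal R\ge\frac1\varepsilon\Big(1+\frac{\ell^2}{\bar\gamma}\Big). \tag{8}$$

*This holds for every SNR sequence with time averages $\bar\gamma_i$, even if the server knows the sequence in advance.*

*Proof.* Write $\|B\|_{(N)}$ for the sum of the $N$ largest singular values of $B$. This is a norm, and it is monotone in $B^\top B$. It satisfies $\|B\|_{(N)}\le\sqrt N\|B\|_F$ and $\|BC\|_{(N)}\le\|B\|_F\|C\|_F$. The inequalities below hold with probability tending to one.

Set $\tau_t=\ln(J_t/J_1)$, $\Delta_t=\tau_{t+1}-\tau_t$ and $\tau=\tau_{T+1}$. We must bound $\tau$, and may assume $\tau\ge4/\varepsilon$. Let $\Phi$ have columns $\sqrt{\Delta_t/J_t}\,\varphi_t$ for $t\le T$, and put

$$D_i=\operatorname{tr}\Phi^\top(I+P_i)^{-1}\Phi,\qquad M_i=\sqrt\delta I+W_i,\qquad G_i=\sqrt\delta I+W_i^\top.$$

By (5), $e^{\Delta_t}\le3$, so $\sum_t\Delta_te^{-\tau_t}\le3\sum_t\Delta_te^{-\tau_{t+1}}\le3$. Multiply (5) and (6) by $\Delta_t/J_t$ and sum over $t$. Using $e^{\Delta_t}-1\ge\Delta_t$,

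$$\sum_t\Delta_t^2+\delta\sum_iD_i\le\varepsilon\tau+4\le2\varepsilon\tau,\qquad\|G_i\Phi\|_F^2\le4\varepsilon\tau. \tag{9}$$

We bound $\|\Phi\|_{(N)}$ from both sides, with $N=\lfloor\tau/\varepsilon\rfloor$.

**From below.** Let $k_a(b)=e^{-(a-b)/2}\mathbf 1\{b\le a\}$, so that $\langle k_a,k_{a'}\rangle=e^{-|a-a'|/2}$ in $L^2(\mathbb R)$. Define two operators from $L^2(\mathbb R)$ to $L^2(0,\tau)$:

$$(Vf)(a)=\langle k_a,f\rangle,\qquad(\tilde Vf)(a)=\langle k_{\tau_t},f\rangle\quad\text{for }a\in[\tau_t,\tau_{t+1}).$$

By (3), $\tilde V$ and $\Phi$ have the same nonzero singular values. Since $\|k_a-k_{a'}\|^2\le|a-a'|$, (9) gives $\|V-\tilde V\|_F^2\le\frac12\sum_t\Delta_t^2\le\varepsilon\tau$.

Let $g$ be a combination of $\sin(\pi la/\tau)$, $l\le j$, extended by zero outside $[0,\tau]$. Then $V(g'+g/2)=g$ and $\|g'+g/2\|\le(\pi j/\tau+1/2)\|g\|$. So the $j$th singular value of $V$ is at least $(\pi j/\tau+1/2)^{-1}$. Comparing the sum with an integral and using $\tau\ge8$,

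$$\|\Phi\|_{(N)}\ge\frac\tau\pi\ln\frac{1/2+\pi(N+1)/\tau}{1/2+\pi/\tau}-\sqrt{N\varepsilon\tau}\ \ge\ \frac\tau\pi\ln\frac1\varepsilon-\tau. \tag{10}$$

**From above.** Let $\eta=1/\ln(1/\varepsilon)$. By (4), uniformly over $f\in\mathcal V$,

$$\|M_if\|^2=(1-\delta+o_P(1))\|f\|^2+2\sqrt\delta\langle f,G_if\rangle\ge(1-\delta-2\eta)\|f\|^2-\eta^{-1}\|G_if\|^2.$$

Compare $\Phi$ with the matrix that stacks $M_i\Phi$ on $\eta^{-1/2}G_i\Phi$. With (9), this gives

$$\sqrt{1-\delta-2\eta}\,\|\Phi\|_{(N)}\le\|M_i\Phi\|_{(N)}+2\eta^{-1/2}\tau. \tag{11}$$

Next, split

$$M_i\Phi=M_i(I+P_i)^{-1}\Phi+\big(M_iP_i^{1/2}\big)\big(P_i^{1/2}(I+P_i)^{-1}\Phi\big).$$

Both $(I+P_i)^{-1}\Phi$ and $P_i^{1/2}(I+P_i)^{-1}\Phi$ have squared Frobenius norm at most $D_i$, and $D_i\le2n\varepsilon\tau$. We have $\|M_i\|\le2$. Since the transmitted vectors have unit norm, (4) gives

$$\|M_iP_i^{1/2}\|_F^2\le\Sigma_i\triangleq1+\sum_{t\le T}\gamma_{i,t}.$$

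Therefore

$$\|M_i\Phi\|_{(N)}\le3\sqrt n\,\tau+\sqrt{\Sigma_iD_i}. \tag{12}$$

**Conclusion.** By (10)–(12), $\sqrt{\Sigma_iD_i}\ge\ell\tau$, where

$$\ell=\frac{\sqrt{1-\delta-2\eta}}\pi\ln\frac1\varepsilon-1-2\eta^{-1/2}-3\sqrt n.$$

This has the stated asymptotics, and so is positive for small $\varepsilon$. Substitute into (9), using $\sum_t\Delta_t^2\ge\tau^2/T$ and $\delta\ge1/n$:

$$\theta_T\tau^2\le\varepsilon\tau+4,\qquad\theta_T=\frac1T+\frac{\ell^2}n\sum_i\frac1{\Sigma_i}.$$

Hence $\tau$, and therefore $\ln(1/\mathcal E_T)$, is at most $\max\{4/\varepsilon,\ \varepsilon/\theta_T+2/\sqrt{\theta_T}\}$. Since $T\theta_T\to1+\ell^2/\bar\gamma$, (8) follows. ∎

We now turn to *filter servers*, which work in steps. During step $k=0,1,\dots$, the server broadcasts the same model $x_k$ for one or more rounds. The number of rounds depends only on the SNRs. Let $S_{i,k}>0$ be the total SNR of client $i$ over the step, and let $1/S_k=\frac1n\sum_i1/S_{i,k}$. The server computes

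$$\hat g_k=\frac1n\sum_i\frac{\|\nabla F_i(x_k)\|}{S_{i,k}}\sum_{t\in\text{step }k}\sqrt{\gamma_{i,t}}\,y_{i,t}. \tag{13}$$

Its iterates are defined by the power series identity

$$\sum_kx_k\zeta^k=\frac1{\omega(\zeta)}\sum_k\hat g_k\zeta^k, \tag{14}$$

where $\omega$ has real coefficients and a pole at $0$. Thus $x_0=0$, and $x_{k+1}$ is a linear combination of $\hat g_0,\dots,\hat g_k$. The estimate is the latest iterate. For example, $\omega=(1-q^2\zeta)(1-1/\zeta)$ gives the heavy ball method.

Define polynomials $f_k$, $h_k$ and $\rho$ in $\lambda$ by

$$\sum_kf_k\zeta^k=\frac{-\omega}{(\omega-\lambda)(1-\zeta)},\qquad\sum_kh_k\zeta^k=\frac1{\omega-\lambda},\qquad\rho=\frac{\lambda^2+(n-1)q^2\lambda}n.$$

The map $Z(u)=(1-qu)(1-q/u)$ sends the unit disc conformally onto the complement of $[\mu,L]$ in the Riemann sphere, with $Z(0)=\infty$ and $Z(q)=0$.

**Proposition 3** *For a filter server, $e_k=\lim_d\mathbb E\|x_k-x^*\|^2$ exists and is determined by*

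$$e_k=\int f_k^2\,d\nu+\sum_{j<k}\sigma_j^2\int h_{k-j}^2\,d\nu,\qquad S_k\sigma_k^2=\int\rho f_k^2\,d\nu+\sum_{j<k}\sigma_j^2\int\rho h_{k-j}^2\,d\nu. \tag{15}$$

*Moreover, for $|u|<1$,*

$$\int\frac{\rho\,d\nu}{|Z(u)-\lambda|^2}=\frac{|u|^2}{1-|u|^2}\Big(1-\frac1n+\frac{1+q^2-2q\operatorname{Re}u}{nq^2}\Big). \tag{16}$$

*Proof.* We have $\hat g_k=A(x_k-x^*)+\xi_k$. Given the data and the past, $\xi_k$ is centered and isotropic, with total variance $n^{-2}\sum_i\|A_i(x_k-x^*)\|^2/S_{i,k}$. Solving (14) gives

$$x_k-x^*=f_k(A)x^*+\sum_{j<k}h_{k-j}(A)\xi_j.$$

Given the matrices, $x^*,\xi_0,\xi_1,\dots$ are isotropic and uncorrelated. So (15) follows by induction, with $\sigma_k^2$ the limit of $\mathbb E[\|\xi_k\|^2\mid X_1,\dots,X_n]$, once we show that

$$\frac1d\operatorname{tr}\big(A_i^2p(A)\big)\to n\int\rho\,p\,d\nu \tag{17}$$

in probability for every polynomial $p$. Expectations also converge, because the norms $\|A_i\|$ have bounded moments of every order.

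Stack the $X_i/\sqrt{nm}$ into a matrix $Y$. Then $A_i=nY^\top\Pi Y$ for a projection $\Pi$ of relative rank $1/n$. By the left rotation invariance of $Y$, we may take $\Pi$ uniformly random and independent of $Y$. It is then asymptotically free of $B=YY^\top$ and $C=Yp(A)Y^\top$ [20]. In particular, normalized traces satisfy

$$\overline{\operatorname{tr}}(\Pi B\Pi C)=\frac1{n^2}\overline{\operatorname{tr}}(BC)+\frac{n-1}{n^2}\,\overline{\operatorname{tr}}B\ \overline{\operatorname{tr}}C+o_P(1).$$

Since $\operatorname{tr}(A_i^2p(A))=n^2\operatorname{tr}(\Pi B\Pi C)$ and $\overline{\operatorname{tr}}B\to q^2$, this is (17).

For (16), substitute $\lambda=1+q^2-qx$. Then $\lambda\,d\nu$ becomes the semicircle law on $[-2,2]$. Its orthonormal polynomials $U_j$ satisfy $xU_j=U_{j+1}+U_{j-1}$ and

$$(\lambda-Z(u))^{-1}=q^{-1}\sum_{j\ge0}u^{j+1}U_j(x).$$

The squared modulus of this sum has semicircle integral $q^{-2}|u|^2/(1-|u|^2)$. Inserting a factor $x$ multiplies that value by $2\operatorname{Re}u$. These two integrals give (16). ∎

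**Theorem 1** *Fix $n\ge2$ and the fading law. As $\kappa\to\infty$, the least $\mathcal R$ attainable almost surely is*

$$(1+o(1))\Big(1-\frac1n\Big)\frac{\sqrt\kappa\,\ln^2\kappa}{16\pi^2\,\bar\gamma}.$$

*A filter server that uses only CSIR attains this asymptotic value.*

Only the mean SNRs appear, so deep fades cost nothing to leading order. By (13), the server weights a client's equalized gradients across time in proportion to their SNRs, but it weights the clients equally.

*Proof.* The lower bound follows from Proposition 2, the law of large numbers and $\sqrt\kappa\sim4/\varepsilon$. We construct a matching server.

**The filter.** Let $\beta=(\ln(1/\varepsilon))^{-1/2}$ and

$$\mathcal I(r)=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{d\phi}{|1-re^{\mathrm i\phi}|}.$$

Since $|1-re^{\mathrm i\phi}|^2=(1-r)^2+4r\sin^2(\phi/2)$, we have $\mathcal I(r)\sim\pi^{-1}\ln\frac1{1-r}$ as $r\to1$. By the intermediate value theorem, some $r\in(q,1)$ solves

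$$\ln\alpha=\ln r^{-2}+\beta(1-r^2)\mathcal I(r). \tag{18}$$

This equation forces $\ln\frac1{1-r}\sim\ln\frac1\varepsilon$. Writing $\mathcal I=\mathcal I(r)$, we obtain

$$\mathcal I\sim\frac1\pi\ln\frac1\varepsilon,\qquad\ln r^{-2}\sim\frac\varepsilon{\beta\mathcal I}. \tag{19}$$

Define

$$u(\zeta)=\zeta\exp\Big(-\frac\beta{4\pi}\int_{-\pi}^\pi\frac{e^{\mathrm i\phi}+\zeta}{e^{\mathrm i\phi}-\zeta}\,|1-re^{\mathrm i\phi}|\,d\phi\Big),\qquad\omega(\zeta)=Z(u(r\zeta)).$$

The function $|1-re^{\mathrm i\phi}|$ is even, bounded by 2 and 1-Lipschitz. Its Fourier coefficients are therefore real and absolutely summable, uniformly in $r$. So $u$ has real coefficients and is continuous on the closed disc, where $u(\zeta)=\zeta(1+\mathcal O(\beta))$. Poisson's formula and (18) give

$$|u(e^{\mathrm i\phi})|^2=e^{-\beta|1-re^{\mathrm i\phi}|}<1,\qquad u(r)=q.$$

It follows that $\omega(1)=0$ and that $\omega$ stays away from $[\mu,L]$ on $|\zeta|\le1/r$. The generating functions of $f_k$ and $h_k$ are thus analytic and bounded in that disc, uniformly over $\lambda\in[\mu,L]$. By Parseval's identity,

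$$\sum_kr^{-2k}\int(f_k^2+h_k^2)\,d\nu<\infty. \tag{20}$$

**The noise gain.** Let $\Gamma=\sum_kr^{-2k}\int\rho h_k^2\,d\nu$. By Parseval's identity, $\Gamma$ is the average of (16) over $u=u(e^{\mathrm i\phi})$. On the circle,

$$\frac{|u|^2}{1-|u|^2}\le\frac1{\beta|1-re^{\mathrm i\phi}|},\qquad1+q^2-2q\operatorname{Re}u=|1-e^{\mathrm i\phi}|^2+\mathcal O(\beta+\varepsilon).$$

Also $|1-e^{\mathrm i\phi}|\le2|1-re^{\mathrm i\phi}|$, so the last term of (16) contributes $o(\mathcal I/\beta)$. We can therefore choose $S>\Gamma$ with

$$S\sim(1-1/n)\,\mathcal I/\beta. \tag{21}$$

**The schedule.** End step $k$ as soon as $S_{i,k}\ge S\bar\gamma_i/\bar\gamma$ for every $i$. Then $S_k\ge S$. Multiply the second equation of (15) by $r^{-2k}$ and sum over any finite range $k\le k_0$:

$$(S-\Gamma)\sum_{k\le k_0}r^{-2k}\sigma_k^2\le\sum_kr^{-2k}\int\rho f_k^2\,d\nu<\infty.$$

Together with (20), the first equation of (15) gives $e_k=\mathcal O(r^{2k})$.

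The step lengths are IID, and each is the maximum of $n$ first-passage times. As $S\to\infty$, each passage time divided by $S/\bar\gamma$ tends to 1 in $L^1$, by the strong law and the elementary renewal theorem. So the mean step length is $(1+o(1))S/\bar\gamma$. By (19) and (21), almost surely,

$$\mathcal R\le\frac{(1+o(1))S}{\bar\gamma\ln r^{-2}}=(1+o(1))\Big(1-\frac1n\Big)\frac{\ln^2(1/\varepsilon)}{\pi^2\varepsilon\bar\gamma},$$

which equals (1). ∎

## IV. COMPARISON WITH FEDAVG AND ITS VARIANTS

### A. Setup

A filter server has *$K$ buffers* if $\omega$ is rational of degree at most $K$. FedAvg with a constant stepsize has one buffer. Heavy ball and Nesterov momentum have two.

We compare on channels without fading, $\gamma_{i,t}=\bar\gamma$, where the SNR-based weights of [1] are equal. The server may repeat each query for a fixed number $B\ge1$ of rounds, so $S_k=S=B\bar\gamma$. Both $B$ and $\omega$ may depend on $\kappa$.

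### B. Results

**Theorem 2** *For each $K$ there is $c_K>0$ such that, for all large $\kappa$, every filter server with $K$ buffers satisfies*

$$\mathcal R\ge\frac{c_K\,\kappa^{1/2+1/(84K)}}{\max\{1,\bar\gamma\}}.$$

We have not optimized the exponent. The theorem shows that no tuning of a fixed-order momentum method comes within logarithmic factors of (1).

*Proof.* Assume $\mathcal R<\infty$, and take any $r<1$ with $\ln r^{-2}<B/\mathcal R$. Then $\sum_kr^{-2k}e_k$ is finite. By (15), $\sum_kr^{-2k}\sigma_k^2$ is finite and positive. Summing the second equation of (15) gives (20) and $\Gamma\le S$.

By (20), for $\nu$-almost every $\lambda$, neither generating function has a pole in $|\zeta|<1/r$. Hence $\omega(1)=0$, and by the open mapping theorem $\omega$ omits $[\mu,L]$ on this disc. So $\omega(\zeta/r)=Z(u(\zeta))$ for a self-map $u$ of the unit disc with $u(0)=0$ and $u(r)=q$. Schwarz's lemma gives $r\ge q$.

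Pass to the right half-plane by setting

$$p=\frac{1-\zeta}{1+\zeta},\qquad H(p)=\frac{1-u}{1+u},\qquad p_0=\frac{1-r}{1+r},\qquad b=\kappa^{-1/2}.$$

Then $\operatorname{Re}H>0$, $H$ is positive on the positive axis, and $p_0\le H(p_0)=b$. The function $H^2=(Z(u)-\mu)/(Z(u)-L)$ is real rational of degree at most $K$. From $\Gamma\le S$ with (16), and from the Poisson representation of $\operatorname{Re}H$,

$$\frac1\pi\int_{\mathbb R}\frac{|1-H(\mathrm iv)|^2}{4\operatorname{Re}H(\mathrm iv)}\,\frac{dv}{1+v^2}\le2S,\qquad\frac1\pi\int_{\mathbb R}\frac{p_0\operatorname{Re}H(\mathrm iv)}{p_0^2+v^2}\,dv\le b. \tag{22}$$

Below, $c_K$ may change from line to line. We claim that

$$1/p_0\ge c_K\,\kappa^{1/2+1/(84K)}/\max\{1,S\}. \tag{23}$$

This is immediate if $p_0\le b^{3/2}$. Otherwise, the Schwarz–Pick lemma gives $H(v)\le bv/p_0\le b^{1/6}$ for $v\in[b,b^{2/3}]$.

Consider $H^2$ and $Q(v)=(H^2(\mathrm iv)-H^2(-\mathrm iv))/(2\mathrm i)$, ignoring $Q$ if it vanishes identically. Together they have at most $6K$ zeros and poles. The endpoints of $[b,b^{2/3}]$ have ratio $\kappa^{1/6}$, so some open subinterval with endpoint ratio $\kappa^{1/(42K)}$ contains the modulus of none of them.

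Shrink this interval at both ends by a factor depending only on $K$, and call the result $\mathcal J$. Factoring the two functions shows that, on the annulus of moduli in $\mathcal J$, each is a monomial up to relative error $1/10$. In particular, $H^2(p)\approx Cp^a$ with $C>0$, and $|H(\mathrm iv)|\le2H(v)\le1/2$ on $\mathcal J$ for large $\kappa$.

On $\mathcal J$, $\operatorname{Re}H(\mathrm iv)$ is within absolute constant factors of a multiple of some power $v^j$:

- If $a\not\equiv2\pmod4$, then $\operatorname{Re}H(\mathrm iv)$ is comparable to $|H(\mathrm iv)|$. So $j=a/2\ne1$.
- If $a\equiv2\pmod4$, then $|\operatorname{Im}H(\mathrm iv)|$ is comparable to $\sqrt C\,v^{a/2}$, an odd power. We have $\operatorname{Re}H=|Q|/(2|\operatorname{Im}H|)$, and $Q\not\equiv0$ by (22). Since $Q$ is odd, its monomial has odd degree. So $j$ is even.

In both cases $|j-1|\ge1/2$ and $|j|\le3K$. Integrating the powers gives

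$$\int_{\mathcal J}\frac{dv}{\operatorname{Re}H(\mathrm iv)}\ \cdot\int_{\mathcal J}\frac{\operatorname{Re}H(\mathrm iv)}{v^2}\,dv\ \ge\ c_K\,\kappa^{1/(84K)}.$$

By (22), the left side is $\mathcal O(Sb/p_0)$. This proves (23).

For large $\kappa$ we have $\ln r^{-2}\le5p_0$. Let $\ln r^{-2}$ increase to $B/\mathcal R$ in (23), and use $\max\{1,S\}\le B\max\{1,\bar\gamma\}$. ∎

## V. CONCLUSION

We have determined the leading term of the optimal round complexity of Gaussian least squares over the normalized, uncoded uplink of [1]. Acceleration survives the channel, but dividing the data between even two clients costs a factor of order $\ln^2\kappa$ that no server can remove. A long-memory filter with maximal-ratio combining over time attains the limit, and fixed-order momentum does not. Our results assume Gaussian features, noiseless labels and one full local gradient per round, with limits taken in the order $d$, $T$, $\kappa$. Whether several local steps can remove the logarithms remains open.
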